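# Partially Anchored Majorized ADMM: A Tight $\sqrt{\log K}/K$ Barrier under Degenerate Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern-accelerated majorized alternating direction method of multipliers (ADMM) of Zhang, Liu, and Zhang has an $\mathcal O(1/K)$ Karush–Kuhn–Tucker (KKT) residual, but it averages every variable with the initial point. Without majorization or proximal terms, correcting the multiplier is enough. We determine how far this remains true after majorization. The preconditioner splits into two primal blocks and one multiplier block. For each large $K$, we construct a quadratic program on which leaving a given primal block unanchored forces a residual $\Omega(\sqrt{\log K}/K)$ up to iteration $K$, whatever the other anchoring weights are. This order is attained by anchoring the multiplier block alone, provided that a KKT point exists, the subproblems are well posed, the matrix condition of Zhang, Liu, and Zhang holds with parameter $\beta\in(0,1]$, and the relaxation satisfies $0<\rho<2-\beta$. Under the same assumptions, a moving multiplier anchor restores $\mathcal O(1/K)$. For $\rho=1$ and any prescribed nonsummable weights, we also construct one four-variable problem on which a fixed multiplier anchor produces unbounded iterates and a residual that is not $\mathcal O(1/k)$.

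**Keywords.** majorized ADMM, Halpern iteration, partial anchoring, degenerate preconditioning, lower complexity bound, KKT residual

**Mathematics Subject Classification (2020).** 90C25, 90C60, 65K05, 47H05

## 1 Introduction

We study how much anchoring is needed to accelerate the majorized ADMM for the convex composite problem

$$
\min_{y\in\mathbb Y,\,z\in\mathbb Z}\ p(y)+f(y)+q(z)+g(z)\quad\text{s.t.}\quad Ay+Bz=c. \tag{1.1}
$$

Here $A$ and $B$ map the finite-dimensional Euclidean spaces $\mathbb Y$ and $\mathbb Z$ linearly into a third such space $\mathbb X$. All four functions are closed, proper, and convex, and $f,g$ have Lipschitz continuous gradients.

The majorized ADMM of Li *et al.* [13] replaces $f$ and $g$ by quadratic upper models and admits indefinite proximal terms. For a method of this type, Cui *et al.* [8] proved a best-iterate KKT bound of order $k^{-1/2}$. Chen *et al.* [7] recently showed that this order cannot be improved for the last iterate or the ergodic average of the classical ADMM.

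Faster rates come from the iteration of Halpern [10], whose $\mathcal O(1/k)$ residual bound is due to Sabach and Shtern [15] and, with the sharp constant, to Lieder [14]. Sun *et al.* [16] applied it to preconditioned ADMM through the degenerate proximal point framework of Bredies *et al.* [6]. Zhang, Liu, and Zhang [18] then extended the $\mathcal O(1/k)$ KKT bound to the majorized ADMM. This order is optimal among linear-span methods based on the linearized ADMM mapping [7].

The bound in [18] concerns intermediate points. Before the next iteration, the subproblem solutions are averaged with the initial point. This can destroy sparsity or low rank, and it means that the KKT test and the next majorization need gradients at different points. The classical ADMM does not require primal averaging. Its mapping depends only on the shifted multiplier $v=x+\sigma Ay$, where $x$ is the multiplier and $\sigma$ the penalty, so the Halpern step can be implemented by changing $x$ alone. Majorization adds $y$ and $z$ to the state. We ask whether the result of [18] survives when these two blocks, or just one of them, are left unanchored.

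Damping only some of the variables is not a new idea. Hajinezhad and Hong [9] damp the multiplier of a nonconvex primal–dual method. Wang and Chizat [17] show that partial curvature generically gives local convergence in min–max games. Attouch and Czarnecki [2] describe how a slowly vanishing term acts as a secondary objective on the solution set. Inertial and moving-anchor accelerations of the whole state are studied in [1, 4, 5]. To our knowledge, these works give no KKT complexity for partial anchoring, and the usual Halpern argument does not apply because a partial anchoring step is not a contraction.

We prove three results. First, if one primal block is unanchored, no weights on the other blocks give a worst-case residual below order $\sqrt{\log K}/K$. The hard problem does not depend on the weights, so adaptive rules are covered. Second, under Assumption 2.1 below and for $0<\rho<2-\beta$, anchoring $v$ alone attains this order. This determines the optimal order for every set of anchored blocks. Under the same assumptions, a moving anchor gives the $\mathcal O(1/k)$ rate of [18] without primal anchoring. Third, for $\rho=1$, the loss caused by a fixed anchor already occurs on a single problem with four primal variables.

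Section 2 introduces blockwise anchoring. Sections 3 and 4 contain the lower and upper bounds, Section 5 gives the horizon-independent example, and Section 6 lists the remaining questions.

**Notations.** We write $w=(y,z,x)\in\mathbb H:=\mathbb Y\times\mathbb Z\times\mathbb X$. For $\mathcal M\succeq0$, the symbols $\|\cdot\|_{\mathcal M}$ and $\mathcal M^\dagger$ denote its seminorm and pseudoinverse. The projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. Logarithms are natural. The positive constants $c_0$ and $C$ may change from line to line, and depend only on the scalar parameters $\beta,\rho,\alpha$ introduced below.

## 2 A Blockwise Reformulation of the Anchoring Step

This section recalls the fixed-point mapping of [18] and introduces coordinates in which its preconditioner is block diagonal.

Let $\widehat\Sigma_f\succeq0$ satisfy $f(y')\le f(y)+\langle\nabla f(y),y'-y\rangle+\frac12\|y'-y\|^2_{\widehat\Sigma_f}$ for all $y,y'$, and let $\widehat\Sigma_g$ do the same for $g$. Given $\sigma>0$ and self-adjoint proximal operators $\mathcal S,\mathcal T$, put $\mathcal P_f=\mathcal S+\widehat\Sigma_f$ and $\mathcal P_g=\mathcal T+\widehat\Sigma_g$. The majorized ADMM mapping $\mathbf Tw=(\tilde y,\tilde z,\tilde x)$ is

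$$
\begin{aligned}
\tilde z&=\arg\min_{z'}\Big\{q(z')+\langle\nabla g(z)+B^*x,z'\rangle+\tfrac\sigma2\|Ay+Bz'-c\|^2+\tfrac12\|z'-z\|_{\mathcal P_g}^2\Big\},\\
\tilde x&=x+\sigma(Ay+B\tilde z-c),\\
\tilde y&=\arg\min_{y'}\Big\{p(y')+\langle\nabla f(y)+A^*\tilde x,y'\rangle+\tfrac\sigma2\|Ay'+B\tilde z-c\|^2+\tfrac12\|y'-y\|_{\mathcal P_f}^2\Big\}.
\end{aligned}\tag{2.1}
$$

The KKT operator is $\mathcal R=\mathcal R_{ns}+\mathcal F$, where

$$
\mathcal R_{ns}(w)=\big(\partial p(y)+A^*x,\ \partial q(z)+B^*x,\ c-Ay-Bz\big),\qquad \mathcal F(w)=(\nabla f(y),\nabla g(z),0).
$$

Set $\operatorname{Res}(w)=\operatorname{dist}(0,\mathcal R(w))$ and $\Omega^*=\{w:0\in\mathcal R(w)\}$.

**Assumption 2.1.** The set $\Omega^*$ is nonempty, $\beta\in(0,1]$, and

$$
\mathcal P_f\succeq\tfrac1{2\beta}\widehat\Sigma_f,\qquad \mathcal P_g\succeq\tfrac1{2\beta}\widehat\Sigma_g,\qquad \mathcal P_f+\sigma A^*A\succ0,\qquad \mathcal P_g+\sigma B^*B\succ0 .
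$$

For $w\in\mathbb H$, write $s=(y,z)$ and $v=x+\sigma Ay$. The corresponding parts of another vector $d\in\mathbb H$ are denoted by $d_s$ and $d_v$. With $\mathcal P=\operatorname{diag}(\mathcal P_f,\mathcal P_g)$, the preconditioner of [18] is the self-adjoint operator $\mathcal M$ determined by

$$
\|w\|_{\mathcal M}^2=\|s\|_{\mathcal P}^2+\sigma^{-1}\|v\|^2. \tag{2.2}
$$

We use the following consequences of Assumption 2.1. The mapping $\mathbf T$ is single-valued, $\operatorname{Fix}(\mathbf T)=\Omega^*$, and [18, Section 2]

$$
\mathcal M(w-\mathbf Tw)-\mathcal F(w)\in\mathcal R_{ns}(\mathbf Tw). \tag{2.3}
$$

For two points $w,w'$, let $\Delta$ denote a quantity at $w$ minus the same quantity at $w'$. By [18, Propositions 3.4 and 3.5],

$$
\Delta\mathcal F\in\operatorname{Im}\mathcal M,\qquad \langle\Delta\mathcal F,\Delta w\rangle\ge\tfrac1{2\beta}\|\Delta\mathcal F\|^2_{\mathcal M^\dagger},\qquad \|\mathbf Tw-\mathbf Tw'\|_{\mathcal M}\le\|\Delta w\|_{\mathcal M}. \tag{2.4}
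$$

Finally, [18, Corollary 4.4 and the proof of Theorem 3.7] give

$$
\operatorname{Res}(\mathbf Tw)\le3\|\mathcal M\|^{1/2}\|w-\mathbf Tw\|_{\mathcal M},\qquad \|\mathbf Tw-\mathbf Tw'\|\le C_T\|\Delta w\|_{\mathcal M}, \tag{2.5}
$$

where $C_T$ depends on the problem.

Let $\widehat{\mathbf T}=(1-\rho)I+\rho\mathbf T$, $r=w-\mathbf Tw$, and $\varepsilon(w,w')=\|\Delta r\|_{\mathcal M}+\|\Delta\mathcal F\|_{\mathcal M^\dagger}$. We need a version of [18, Proposition 4.1] that retains the gradient term.

**Lemma 2.2.** *Suppose Assumption 2.1 holds and $0<\rho<2-\beta$. There is $\kappa=\kappa(\beta,\rho)>0$ such that, for all $w,w'$,*

$$
\|\widehat{\mathbf T}w-\widehat{\mathbf T}w'\|_{\mathcal M}^2\le\|\Delta w\|_{\mathcal M}^2-\kappa\,\varepsilon(w,w')^2 .
$$

*In particular, $\varepsilon(w,w')\le C\|\Delta w\|_{\mathcal M}$.*

*Proof.* Put $\varepsilon_1=\|\Delta r\|_{\mathcal M}$ and $\varepsilon_2=\|\Delta\mathcal F\|_{\mathcal M^\dagger}$. Monotonicity of $\mathcal R_{ns}$ and (2.3) give $\langle\mathcal M\Delta r-\Delta\mathcal F,\Delta w-\Delta r\rangle\ge0$. By (2.4), it follows that $\langle\Delta r,\Delta w\rangle_{\mathcal M}\ge\varepsilon_1^2-\varepsilon_1\varepsilon_2+\varepsilon_2^2/(2\beta)$. Hence

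$$
\|\Delta w\|_{\mathcal M}^2-\|\Delta w-\rho\Delta r\|_{\mathcal M}^2\ge\rho\big[(2-\rho)\varepsilon_1^2-2\varepsilon_1\varepsilon_2+\varepsilon_2^2/\beta\big].
$$

This quadratic form is positive definite because $2-\rho>\beta$. ∎

The three blocks $y,z,v$ are orthogonal in (2.2), which suggests giving each its own weight.

> **Algorithm 2.1 (Majorized ADMM with blockwise anchoring).** Choose $w^0$, $\rho\in(0,2)$, and weights $\lambda_k^y,\lambda_k^z,\lambda_k^v\in[0,1]$. For $k=0,1,\dots$:
>
> **Step 1.** Compute $u^k=\mathbf Tw^k$ and $\widehat w^{k+1}=(1-\rho)w^k+\rho u^k$.
>
> **Step 2.** For $b\in\{y,z,v\}$, set $b^{k+1}=\lambda_k^bb^0+(1-\lambda_k^b)\widehat b^{k+1}$.
>
> **Step 3.** Set $x^{k+1}=v^{k+1}-\sigma Ay^{k+1}$.

When all weights equal $1/(k+2)$, this is [18, Algorithm 4.1]. When $\lambda^y=\lambda^z\equiv0$, only the multiplier is corrected. If $\mathcal P_f=0$ and $\mathcal P_g=0$, the outputs $u^k$ do not depend on $\lambda^y,\lambda^z$. From now on we abbreviate

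$$
\lambda_k=\lambda_k^v,\qquad \Lambda_k=\sum_{i<k}\lambda_i .
$$

## 3 Lower Complexity Bounds for Partial Anchoring

Throughout this section, $\rho\in(0,2)$ and $t\in\{y,z\}$ is an unanchored block, that is, $\lambda^t\equiv0$. We combine two obstructions. If $\Lambda_k$ is small, oscillations between $t$ and $v$ persist. If $\Lambda_k$ is large, the anchor on $v$ pushes $t$ away from the solution.

The building blocks are the following scalar problems. In each, $\sigma=1$, $c=0$, $f=g=0$, $\widehat\Sigma_f=2\beta\mathcal P_f$, and $\widehat\Sigma_g=2\beta\mathcal P_g$, and the parameters $\tau,\delta,\eta$ lie in $(0,1]$.

| Problem | $t$ | $p(y)$ | $q(z)$ | $A$ | $B$ | $\mathcal P_f$ | $\mathcal P_g$ |
|---|---|---|---|---|---|---|---|
| oscillation | $y$ | $0$ | $0$ | $\tau$ | $0$ | $1$ | $1$ |
| oscillation | $z$ | $0$ | $0$ | $0$ | $\tau$ | $1$ | $1$ |
| drift | $y$ | $\eta y^2/2$ | $0$ | $\delta$ | $-1$ | $1$ | $0$ |
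| drift | $z$ | $0$ | $\eta z^2/2$ | $1$ | $-\delta$ | $0$ | $1$ |

Every direct sum of these problems satisfies Assumption 2.1, has the KKT point $w^*=0$, and has $\|\mathcal M\|\le3$. Algorithm 2.1 acts separately on the summands, and their squared residuals add. The primal variable other than $t$ is always started at zero. It does not enter the recursion for $(t,v)$.

### 3.1 Persistence of oscillations

A well-timed weight can cancel an oscillation of one frequency, so we use many frequencies at once. The proof represents the iterates by a persistent random walk, in the manner of Kac [11].

**Proposition 3.1.** *For every sufficiently large $K$, put $J=\lceil\sqrt K\rceil$. There are a direct sum of $2J$ oscillation problems and an initial point with $\|w^0\|_{\mathcal M}=1$ such that, for all weights with $\lambda^t\equiv0$ and all $k\le K$,*

$$
\operatorname{Res}(u^k)\ge\frac{c_0Q_k}{\sqrt K},\qquad Q_k:=\prod_{J\le i<k}\Big(1-\frac{\lambda_i}2\Big).
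$$

*Proof.* First, consider one oscillation problem. For either choice of $t$, (2.1) gives

$$
\tilde t=\frac{t-\tau v}{1+\tau^2},\qquad \tilde v=v+\tau\tilde t .
$$

Thus $\zeta=t+\mathrm iv$ is mapped to $\tilde\zeta=\zeta/(1-\mathrm i\tau)$. The residual at $\mathbf Tw$ is $\tau(\tilde t^2+v^2)^{1/2}$ if $t=y$, and $\tau|\tilde\zeta|$ if $t=z$. Since $|\zeta|\le2|\tilde t|+2|v|$ and $|\zeta|\le\sqrt2|\tilde\zeta|$, in both cases

$$
\operatorname{Res}(\mathbf Tw)\ge\tau|\zeta|/3. \tag{3.1}
$$

The relaxed mapping multiplies $\zeta$ by

$$
\chi=\frac{1+\mathrm i(\rho-1)\tau}{1-\mathrm i\tau},\qquad |\chi|^2\ge\frac1{1+\tau^2},\qquad \psi:=\arg\chi=\arctan\tau+\arctan((\rho-1)\tau).
$$

If $v^0=0$, the anchoring step maps $\zeta$ to $(1-\lambda_k/2)\zeta+(\lambda_k/2)\bar\zeta$.

Let $Y_0=0$ and $Y_{k+1}=\pm(Y_k+1)$, with independent signs and probability $\lambda_k/2$ for the minus sign. Induction gives

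$$
\zeta_k=t^0|\chi|^k\,\mathbb E\,e^{\mathrm i\psi Y_k}. \tag{3.2}
$$

Always $|Y_k|\le k$. If no minus sign occurs at the steps $J\le i<k$, then $Y_k\ge k-2J$. Therefore

$$
\Pr(Y_k\ge k-2J)\ge Q_k. \tag{3.3}
$$

Second, we detect this event with an odd multiple of the Jackson kernel,

$$
G(\xi)=J\sin\xi\left(\frac{\sin(J\xi/2)}{J\sin(\xi/2)}\right)^4=\sum_{j=1}^{2J}G_j\sin(j\xi).
$$

On $(0,\pi]$ we have $0\le G(\xi)\le J\xi\min\{1,(\pi/(J\xi))^4\}$. Consequently,

$$
|G_j|\le\frac{2j}\pi\int_0^\pi\xi G(\xi)\,d\xi\le C\psi_j,\qquad \psi_j:=j/J^2 .
$$

For $J\ge2$, the inequality $\sin\xi\ge2\xi/\pi$ on $[0,\pi/2]$ also gives $G\ge(2/\pi)^5$ on $[1/J,3/J]$.

The random variable $X=(k+J-Y_k)/J^2$ lies in $(0,3]$, and it lies in $[1/J,3/J]$ on the event in (3.3). Hence

$$
(2/\pi)^5Q_k\le\mathbb E\,G(X)\le C\sum_{j=1}^{2J}\psi_j\big|\mathbb E\,e^{\mathrm i\psi_jY_k}\big| .
$$

The Cauchy–Schwarz inequality yields

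$$
\Big(\frac1{2J}\sum_{j=1}^{2J}\psi_j^2\big|\mathbb E\,e^{\mathrm i\psi_jY_k}\big|^2\Big)^{1/2}\ge\frac{c_0Q_k}J. \tag{3.4}
$$

Finally, $\psi$ is continuous in $\tau$, satisfies $\psi\le2\tau$, and has $\psi/\tau\to\rho$ as $\tau\to0$. Since $\psi_j\le2/J$, for large $K$ there is $\tau_j\in[\psi_j/2,2\psi_j/\rho]\subset(0,1]$ whose multiplier $\chi_j$ has argument $\psi_j$. For $k\le K$,

$$
|\chi_j|^k\ge\big(1+16/(\rho^2K)\big)^{-K/2}\ge e^{-8/\rho^2}.
$$

Take the direct sum of these problems, with $t^0=(2J)^{-1/2}$ and $v^0=0$ in each. The claim follows from (3.1), (3.2), and (3.4). ∎

### 3.2 Drift of the unanchored block

Proposition 3.1 forces any method with a rate close to $1/K$ to spend a total weight of order at least $\log K$. The next result shows what this weight costs.

**Proposition 3.2.** *Let $K\ge3$. Consider the drift problem with $\delta=(\log K)^{-1/2}$, $\eta=1/(4K)$, and $w^0=(0,0,1)$. For all weights with $\lambda^t\equiv0$, and every $k\le K$ with $\Lambda_k\ge\frac14\log K$,*

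$$
\operatorname{Res}(u^k)\ge c_0\frac{\sqrt{\log K}}K .
$$

*Proof.* For either choice of $t$, (2.1) gives

$$
\tilde t=\frac{t+\delta v}{1+\delta^2+\eta},\qquad \tilde v=\delta\tilde t .
$$

The stationarity residuals are $(\eta\tilde t+\delta\tilde x,-\tilde x)$ if $t=y$, and $(\tilde x,\eta\tilde t-\delta\tilde x)$ if $t=z$. Thus $\operatorname{Res}(\mathbf Tw)\ge\eta|\tilde t|/\sqrt2$.

Introduce the coordinates

$$
L=\frac{\delta(t+\delta v)}{1+\delta^2},\qquad N=\frac{v-\delta t}{1+\delta^2},
$$

so that $v=L+N$. The relaxed mapping gives $\widehat L=(1-\mu)L$ and $\widehat N=(1-\rho)N$, where $\mu=\rho\eta/(1+\delta^2+\eta)\le1/(2K)$. Anchoring fixes $t$ and adds $\lambda_k(1-\widehat L-\widehat N)$ to $v$. With $\lambda_k'=\lambda_k/(1+\delta^2)$, we obtain

$$
L_{k+1}=(1-\delta^2\lambda_k')\widehat L+\delta^2\lambda_k'(1-\widehat N),\qquad
N_{k+1}=(1-\lambda_k')\widehat N+\lambda_k'(1-\widehat L).
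$$

Both updates are convex combinations. The bounds $0\le L_k\le2$ and $|N_k|\le1$, valid at $k=0$, therefore hold for all $k$. In particular, $1-\widehat N\ge\min\{\rho,2-\rho\}$, and induction gives

$$
L_k\ge\min\{\rho,2-\rho\}\,(1-\mu)^k\Big(1-\prod_{i<k}(1-\delta^2\lambda_i')\Big).
$$

For the indices in the statement, $(1-\mu)^k\ge\frac12$ and $\delta^2\sum_{i<k}\lambda_i'\ge\frac18$. Hence $L_k\ge c_0$. Since $\tilde t\ge L_k/(2\delta)$ at iteration $k$, the residual is at least $c_0\eta/\delta$. ∎

Combining the two constructions gives the main lower bound.

**Theorem 3.3.** *Let $\beta\in(0,1]$, $\rho\in(0,2)$, and $t\in\{y,z\}$. There are $c_0>0$ and $K_0$, depending only on $\rho$, with the following property. For every $K\ge K_0$, there are an equality-constrained convex quadratic program with $\mathcal O(\sqrt K)$ variables, operators satisfying Assumption 2.1 with $\sigma=1$ and $\|\mathcal M\|\le3$, and an initial point with $\|w^0-w^*\|_{\mathcal M}=\sqrt2$ for a KKT point $w^*$, such that*

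$$
\min_{0\le k\le K}\operatorname{Res}(u^k)\ge c_0\frac{\sqrt{\log K}}K
$$

*for every run of Algorithm 2.1 with $\lambda^t\equiv0$.*

*Proof.* Take the direct sum of the problems in Propositions 3.1 and 3.2, and fix $k\le K$. If $\Lambda_k\ge\frac14\log K$, apply Proposition 3.2. Otherwise, the inequality $1-\lambda/2\ge e^{-\lambda}$ on $[0,1]$ gives $Q_k\ge K^{-1/4}$. Proposition 3.1 then gives $\operatorname{Res}(u^k)\ge c_0K^{-3/4}\ge c_0\sqrt{\log K}/K$. ∎

*Remark 3.4.* The problem is fixed before the weights. The theorem therefore applies even to weights chosen with full knowledge of the data.

The operators $\mathcal P_f,\mathcal P_g$ can also be made unavoidable. By compactness of the set of weights, some $\varrho$ exceeds the moduli of all coordinates of $w^k$ and $u^k$, $k\le K$, in all runs. Replace $f=0$ by

$$
f(y)=\beta\sum_i(\mathcal P_f)_{ii}\max\{|y_i|-\varrho,0\}^2,
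$$

and treat $g$ in the same way. No iterate or residual up to iteration $K$ changes. Now $2\beta\mathcal P_f$ and $2\beta\mathcal P_g$ are the least majorization operators, so Assumption 2.1 permits no smaller $\mathcal P_f,\mathcal P_g$.

## 4 Acceleration through the Multiplier Block

We now show that Theorem 3.3 is tight and that it depends on the anchor being fixed. One algorithm covers both statements.

> **Algorithm 4.1 (Multiplier-anchored majorized ADMM).** Choose $w^0$, $0<\rho<2-\beta$, $\alpha>2$, and $\gamma\in\{0,1\}$. Put $a^0=v^0$ and $\lambda_k=\alpha/(k+1+\alpha)$. For $k=0,1,\dots$:
>
> **Step 1.** Compute $u^k=\mathbf Tw^k$ and $\widehat w^{k+1}=(1-\rho)w^k+\rho u^k$.
>
> **Step 2.** Set $\vartheta^k=\lambda_k(\widehat v^{k+1}-a^k)$.
>
> **Step 3.** Set $w^{k+1}=(\widehat y^{k+1},\widehat z^{k+1},\widehat x^{k+1}-\vartheta^k)$ and $a^{k+1}=a^k+\gamma\vartheta^k$.

For $\gamma=0$, this is Algorithm 2.1 with $\lambda^y=\lambda^z\equiv0$. For $\rho=1$, the primal iterates are exactly the subproblem solutions.

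Replacing $(A,B,c,x)$ by $(\sqrt\sigma A,\sqrt\sigma B,\sqrt\sigma c,x/\sqrt\sigma)$ reduces the iteration to the case $\sigma=1$ and preserves all $\mathcal M$-seminorms. We therefore take $\sigma=1$ when estimating these seminorms.

The anchor damps only the motion of $v$. The following lemma shows that this motion dominates the primal motion, up to a telescoping term and controllable errors. It adapts the Lagrangian descent estimates used for nonconvex ADMM, for example in [12]. With $\mathbf Tw=(\tilde y,\tilde z,\tilde x)$ and $r=w-\mathbf Tw$, define the linearized Lagrangian value

$$
\ell(w)=p(\tilde y)+q(\tilde z)+f(y)+g(z)-\langle\mathcal F(w),r\rangle+\langle\tilde x,A\tilde y+B\tilde z-c\rangle .
$$

**Lemma 4.1.** *Suppose Assumption 2.1 holds, $\sigma=1$, and $0<\rho<2-\beta$. For all $w,w'\in\mathbb H$ and $w^*\in\Omega^*$, with $d=w-w'$,*

$$
|\ell(w)-\ell(w^*)|\le C\|w-\mathbf Tw\|_{\mathcal M}\|w-w^*\|_{\mathcal M}, \tag{4.1}
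$$

$$
\rho\big(\ell(w)-\ell(w')\big)\le\|d_v\|^2-\|d_s\|_{\mathcal P}^2+C\big(\varepsilon(w,w')+\|\widehat{\mathbf T}w'-w\|_{\mathcal M}\big)\|d\|_{\mathcal M}. \tag{4.2}
$$

*Proof.* Write $\varepsilon=\varepsilon(w,w')$ and $m=c-B\tilde z$. The multiplier update gives

$$
v=m+\tilde x,\qquad r_v=c-A\tilde y-B\tilde z=m-A\tilde y .
$$

The optimality conditions of (2.1) are

$$
\mathcal P_fr_y+A^*r_v-\nabla f(y)-A^*\tilde x\in\partial p(\tilde y),\qquad
\mathcal P_gr_z-\nabla g(z)-B^*\tilde x\in\partial q(\tilde z).
$$

Monotonicity of $\partial q$ and (2.4) imply

$$
\langle\Delta m,\Delta\tilde x\rangle\ge-\langle\mathcal P_g\Delta r_z-\Delta\nabla g,\Delta\tilde z\rangle\ge-\varepsilon\|\Delta\tilde z\|_{\mathcal P_g}\ge-\varepsilon\|d\|_{\mathcal M}.
$$

Since $\Delta m+\Delta\tilde x=d_v$, it follows that

$$
\|\Delta m-\Delta\tilde x\|^2\le\|d_v\|^2+4\varepsilon\|d\|_{\mathcal M}. \tag{4.3}
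$$

In particular, $\|\Delta m\|$, $\|\Delta\tilde x\|$, and $\|A\Delta\tilde y\|$ are at most $C\|d\|_{\mathcal M}$.

Next, the subgradient inequalities at $\tilde s=(\tilde y,\tilde z)$ and at $s$ give

$$
\begin{aligned}
\Delta\big(p(\tilde y)+q(\tilde z)\big)&\le\langle r_s,\Delta\tilde s\rangle_{\mathcal P}+\langle r_v,A\Delta\tilde y\rangle-\langle\mathcal F(w),d-\Delta r\rangle+\langle\tilde x,\Delta r_v\rangle,\\
\Delta\big(f(y)+g(z)\big)&\le\langle\mathcal F(w),d\rangle .
\end{aligned}
$$

The remaining part of $\ell$ is $-\langle\mathcal F(w),r\rangle-\langle\tilde x,r_v\rangle$. Adding its difference, and writing $r'=w'-\mathbf Tw'$, we obtain

$$
\ell(w)-\ell(w')\le\langle r_s,\Delta\tilde s\rangle_{\mathcal P}+\langle r_v,A\Delta\tilde y\rangle-\langle r_v',\Delta\tilde x\rangle-\langle\Delta\mathcal F,r'\rangle. \tag{4.4}
$$

Applying (4.4) to the pairs $(w,w^*)$ and $(w^*,w)$ proves (4.1).

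For (4.2), substitute $r=r'+\Delta r$, $\Delta\tilde s=d_s-\Delta r_s$, and $A\Delta\tilde y=\Delta m-\Delta r_v$ into (4.4). This gives

$$
\ell(w)-\ell(w')\le\langle r_s',d_s\rangle_{\mathcal P}+\langle r_v',\Delta m-\Delta\tilde x\rangle+C\varepsilon\big(\|d\|_{\mathcal M}+\|r'\|_{\mathcal M}\big).
$$

Let $h=\widehat{\mathbf T}w'-w$, so that $\rho r'=-d-h$. Using $\varepsilon\le C\|d\|_{\mathcal M}$, we find

$$
\rho\big(\ell(w)-\ell(w')\big)\le-\|d_s\|_{\mathcal P}^2-\langle d_v,\Delta m-\Delta\tilde x\rangle+C(\varepsilon+\|h\|_{\mathcal M})\|d\|_{\mathcal M}.
$$

By Young's inequality and (4.3), the second term on the right is at most $\|d_v\|^2+2\varepsilon\|d\|_{\mathcal M}$. ∎

With this lemma, the successive-difference argument of [15] can be carried out even though only one block is damped. It bounds the residual by the size of the trajectory.

**Proposition 4.2.** *Suppose Assumption 2.1 holds and $\sigma=1$. For Algorithm 4.1, fix $K\ge0$ and $w^*\in\Omega^*$, and let $D$ bound $\|w^k-w^*\|_{\mathcal M}$ and $\|a^k-v^*\|$ for $k\le K+1$. Then*

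$$
\|w^K-u^K\|_{\mathcal M}\le\frac{CD}{K+1}.
$$

*Proof.* Put

$$
d^k=w^{k+1}-w^k,\qquad E_k=\|d^k\|_{\mathcal M},\qquad \varepsilon_k=\varepsilon(w^{k+1},w^k),\qquad \ell_k=\ell(w^k)-\ell(w^*),
$$

and $U=\max_{k\le K}(k+1)E_k$. We will show that $U\le CD$.

The choice of $\lambda_k$ gives $(k+1)\vartheta^k=\alpha(v^{k+1}-a^k)$. Hence $\|\vartheta^k\|\le2\alpha D/(k+1)$ and $E_k\le2D$ for $k\le K$, and

$$
\rho\|w^k-u^k\|_{\mathcal M}\le E_k+\|\vartheta^k\|\le\frac{U+2\alpha D}{k+1}. \tag{4.5}
$$

The fixed-point residual at $K+1$ exceeds that at $K$ by at most $\varepsilon_K\le CE_K$. Thus (4.1) implies

$$
|\ell_k|\le CD(U+D)/k,\qquad 1\le k\le K+1. \tag{4.6}
$$

For $1\le k\le K$, we have $\widehat{\mathbf T}w^k-\widehat{\mathbf T}w^{k-1}=d^k+(0,0,\vartheta^k-\vartheta^{k-1})$ and

$$
k(\vartheta^k-\vartheta^{k-1})=\alpha d_v^k-\alpha\gamma\vartheta^{k-1}-\vartheta^k .
$$

Expand the square in Lemma 2.2 and discard $\|\vartheta^k-\vartheta^{k-1}\|^2$. This gives

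$$
E_k^2+\frac{2\alpha}k\|d_v^k\|^2\le E_{k-1}^2-\kappa\varepsilon_{k-1}^2+\frac{CD}{k^2}E_k .
$$

On the other hand, (2.2) and (4.2) give

$$
2\|d_v^k\|^2\ge E_k^2+\rho(\ell_{k+1}-\ell_k)-C(\varepsilon_k+D/k)E_k .
$$

Combining the last two inequalities yields

$$
\Big(1+\frac\alpha k\Big)E_k^2+\frac{\alpha\rho}k(\ell_{k+1}-\ell_k)\le E_{k-1}^2-\kappa\varepsilon_{k-1}^2+\frac Ck\varepsilon_kE_k+\frac{CD}{k^2}E_k. \tag{4.7}
$$

Let $\omega_1=1$ and $\omega_{k+1}=(1+\alpha/k)\omega_k$, so that $c_0k^\alpha\le\omega_k\le Ck^\alpha$. Multiply (4.7) by $\omega_k$ and sum over $1\le k\le n$, where $n\le K$. The terms $E_k^2$ telescope. For $k<n$, Young's inequality and $E_k\le2D$ give

$$
C\frac{\omega_k}k\varepsilon_kE_k\le\kappa\omega_{k+1}\varepsilon_k^2+C'D\frac{\omega_k}{k^2}E_k ,
$$

and the first term on the right is cancelled by the negative term of (4.7) at $k+1$. For $k=n$, the bound $\varepsilon_n\le CD$ shows that the left side is at most $CDUn^{\alpha-2}$. Therefore

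$$
\omega_{n+1}E_n^2\le4D^2+CDU\Big(n^{\alpha-2}+\sum_{k=1}^nk^{\alpha-3}\Big)+\alpha\rho\Big|\sum_{k=1}^n\frac{\omega_k}k(\ell_{k+1}-\ell_k)\Big| .
$$

The consecutive differences of $\omega_k/k$ equal $(\alpha-1)\omega_k/(k(k+1))=\mathcal O(k^{\alpha-2})$. By summation by parts and (4.6), the last term is at most

$$
CD(U+D)\Big(n^{\alpha-2}+\sum_{k=1}^nk^{\alpha-3}\Big).
$$

Since $\alpha>2$, we have $\sum_{k\le n}k^{\alpha-3}\le Cn^{\alpha-2}$. Hence $(n+1)^2E_n^2\le CD(U+D)$, and this also holds for $n=0$. Taking the maximum over $n$ gives $U^2\le CD(U+D)$, so $U\le CD$. Now apply (4.5). ∎

It remains to bound $D$. This is the only step at which fixed and moving anchors differ.

**Theorem 4.3.** *Suppose Assumption 2.1 holds, $0<\rho<2-\beta$, and $\alpha>2$. Let $w^*\in\Omega^*$ and $R=\|w^0-w^*\|_{\mathcal M}$. There is $C=C(\alpha,\beta,\rho)$ such that Algorithm 4.1 satisfies the following for all $k\ge0$.*

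*(a) If $\gamma=0$, then*

$$
\operatorname{Res}(u^k)\le C\|\mathcal M\|^{1/2}R\,\frac{\sqrt{\log(k+2)}}{k+1}.
$$

*(b) If $\gamma=1$, then*

$$
\operatorname{Res}(u^k)\le\frac{C\|\mathcal M\|^{1/2}R}{k+1},
$$

*and $u^k$ converges to a KKT point.*

*Proof.* We estimate seminorms with $\sigma=1$ and apply (2.5) in the original variables.

(a) Convexity of the squared norm and Lemma 2.2 give

$$
\|w^{k+1}-w^*\|_{\mathcal M}^2\le\|w^k-w^*\|_{\mathcal M}^2+\lambda_k\|v^0-v^*\|^2 .
$$

Since $\Lambda_k\le\alpha\log(k+1)$, Proposition 4.2 applies with $D^2=(1+\alpha\log(K+2))R^2$.

(b) Here $v^{k+1}=(1-\lambda_k)\widehat v^{k+1}+\lambda_ka^k$ and $a^{k+1}=\lambda_k\widehat v^{k+1}+(1-\lambda_k)a^k$. Consequently, $V_k(w^*)=\|w^k-w^*\|_{\mathcal M}^2+\|a^k-v^*\|^2$ satisfies

$$
V_{k+1}(w^*)\le V_k(w^*)-2\lambda_k(1-\lambda_k)\|\widehat v^{k+1}-a^k\|^2 .
$$

Proposition 4.2 applies with $D^2=2R^2$, which proves the rate.

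The sequence $u^k$ is bounded by (2.5), and $\sum_k\lambda_k(1-\lambda_k)=\infty$. Along some subsequence, therefore, $\widehat v^{k+1}-a^k\to0$ and $u^k\to\bar w$. The graph of $\mathcal R$ is closed, so $\bar w\in\Omega^*$. Since $\|w^k-u^k\|_{\mathcal M}\to0$, we have $V_k(\bar w)\to0$ along the subsequence, and hence along the whole sequence by monotonicity. Finally, (2.5) gives $u^k\to\bar w$. ∎

We can now classify all choices of anchored blocks. For $\mathcal B\subseteq\{y,z,v\}$, define

$$
\mathcal E_K(\mathcal B)=\inf\ \sup\ \frac{\operatorname{Res}(u^K)}{\|\mathcal M\|^{1/2}\|w^0-w^*\|_{\mathcal M}} .
$$

The infimum is over the weights of Algorithm 2.1 that vanish outside $\mathcal B$. The supremum is over all data satisfying Assumption 2.1 with the given $\beta$, all $w^*\in\Omega^*$, and all $w^0$ for which the denominator is positive.

**Corollary 4.4.** *Fix $\beta\in(0,1]$ and $0<\rho<2-\beta$. As $K\to\infty$,*

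$$
\mathcal E_K(\mathcal B)=
\begin{cases}
\Theta(1/K),&\mathcal B=\{y,z,v\},\\
\Theta(\sqrt{\log K}/K),&\mathcal B=\{v\},\ \{y,v\},\text{ or }\{z,v\},\\
\Theta(1/\sqrt K),&v\notin\mathcal B .
\end{cases}
$$

*Proof.* The middle case is Theorem 3.3 together with Theorem 4.3(a). The other two cases follow from standard arguments, which we include for completeness.

In the first case, the upper bound is [18, Corollary 4.4]. For the lower bound, take $p(y)=y^2/(8K)$, $q=f=g=0$, $A=B=c=0$, $\sigma=\mathcal P_f=\mathcal P_g=1$, and $w^0=(1,0,0)$. For all weights, $(1-\frac1{2K})^k\le y^k\le1$. Hence $\operatorname{Res}(u^K)\ge c_0/K$.

In the last case, take all weights equal to zero. By Lemma 2.2, $\|w^k-u^k\|_{\mathcal M}$ is nonincreasing and its squares sum to at most $\|w^0-w^*\|^2_{\mathcal M}/\kappa$. With (2.5), this gives the upper bound.

For the lower bound, use the subspace example of [7, Section 2]. Let $p,q$ be the indicators of two lines through the origin of $\mathbb R^2$ at angle $\theta=K^{-1/2}$. Let $A=-B=I$ and $\sigma=1$, and let $c,f,g,\mathcal P_f,\mathcal P_g$ vanish. The mapping depends only on $v$, and it sends $v$ to $\cos\theta$ times a rotation of $v$ through the angle $\theta$; see [3] and [7, (12)]. For $\|v^0\|=1$, we therefore have $\|v^K\|\ge\cos^K\theta\ge\frac12$. The feasibility residual at $u^K$ is $\sin\theta\,\|v^K\|\ge c_0/\sqrt K$. ∎

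*Remark 4.5.* The parameter restrictions in Theorem 4.3 cannot simply be removed. For $\lambda_k=\alpha/(k+1+\alpha)$, Proposition 3.1 gives a residual of at least $c_0K^{-1/2-\alpha/4}$. Thus part (a) fails for $\alpha<2$. In particular, the weights $1/(k+2)$ of [18], applied to $v$ alone, give no better than $K^{-3/4}$.

At the endpoint $\beta=\rho=1$, take $f(y)=y^2$, $p=0$, $A=0$, and $\mathcal P_f=1$. Then $y^{k+1}=-y^k$, whatever is done to the multiplier.

## 5 A Horizon-Independent Hard Instance

The problem in Theorem 3.3 changes with $K$, as does the hard family used in [7, 18]. We now show that the drift can also destroy the $\mathcal O(1/k)$ rate on one problem of fixed dimension.

**Theorem 5.1.** *Let $\beta\in(0,1]$, $\rho=1$, and $\lambda^y\equiv0$. Let $\lambda_k\in[0,1]$ be any prescribed weights with $\Lambda_k\to\infty$. There is a problem (1.1) with $\mathbb Y=\mathbb R^3$ and $\mathbb Z=\mathbb X=\mathbb R$, with operators satisfying Assumption 2.1, on which Algorithm 2.1 started at $w^0=0$ satisfies*

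$$
\limsup_{k\to\infty}\operatorname{dist}(u^k,\Omega^*)=\infty,\qquad
\limsup_{k\to\infty}\frac{k\operatorname{Res}(u^k)}{\Lambda_k^{\nu}}=\infty\quad\text{for every }\nu\in[0,\tfrac12).
$$

*Proof.* The function $\varphi(t)=1/\log(e+t)$ is convex and decreasing on $[0,\infty)$. Define

$$
\mathcal C=\{y\in\mathbb R^3:y_1\ge0,\ y_2\ge0,\ y_3\ge\varphi(y_2)\}.
$$

Let $H(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. We consider

$$
\min_{y\in\mathcal C,\ z\in\mathbb R}\ f(y):=\sum_{j\ge1}\delta_jH(y_2-\eta_jy_1)\quad\text{s.t.}\quad y_3-z=0, \tag{5.1}
$$

so that $p$ is the indicator of $\mathcal C$ and $q=g=0$. The coefficients will satisfy $0<\eta_j\le1/j$ and $0<\delta_j\le\delta_{j-1}/2$, where $\delta_0=\beta$.

The function $f$ and its partial sums $f_j$, with $f_0=0$, are convex and have $2\beta$-Lipschitz gradients. The $y$-components of the solutions of (5.1) are the points of $\mathcal C$ with $y_2=0$, and the multiplier is zero. Assumption 2.1 holds with $\sigma=1$, $\mathcal P_f=\operatorname{diag}(1,1,0)$, $\widehat\Sigma_f=2\beta\mathcal P_f$, and $\mathcal P_g=\widehat\Sigma_g=0$.

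In (2.1) we have $\tilde z=v$, $\tilde x=0$, and $\tilde v=\tilde y_3$. With $\lambda_{-1}=0$ and $e_3=(0,0,1)$, the $y$-component of $u^k$ is therefore

$$
y^{k+1}=\Pi_{\mathcal C}\big(\Gamma_k(y^k)\big),\qquad \Gamma_k(y)=y-\nabla f(y)-\lambda_{k-1}y_3e_3. \tag{5.2}
$$

Each $\Gamma_k$ is nonexpansive, because $f$ is convex, does not depend on $y_3$, and has a $2$-Lipschitz gradient.

First, we study the trajectory $\bar y^k$ of (5.2) when $f$ is replaced by a partial sum. Let $y^*\in\mathcal C$ be a zero of that sum, so that $\Gamma_k(y^*)=y^*-\lambda_{k-1}y_3^*e_3$. The projection inequality and nonexpansiveness give

$$
\|\bar y^{k+1}-y^*\|^2\le\|\bar y^{k+1}-y^*\|\,\|\bar y^k-y^*\|-\lambda_{k-1}y_3^*(\bar y_3^{k+1}-y_3^*).
$$

Applying Young's inequality and summing, we obtain

$$
\|\bar y^{k+1}-y^*\|^2+2y_3^*\sum_{i=1}^k\lambda_{i-1}(\bar y_3^{i+1}-y_3^*)\le\|y^*\|^2. \tag{5.3}
$$

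The choice $y^*=e_3$ yields $\|\bar y^{k+1}-e_3\|^2\le1+2k$, and hence

$$
\bar y_2^{k+1}/(k+1)\to0. \tag{5.4}
$$

Let $\eta>0$ be the minimum of $1$ and the finitely many $\eta_j$ in the partial sum. Put

$$
m_k=\max_{i\le k+1}\bar y_2^i,\qquad t=2m_k+e,\qquad y^*=(t/\eta,\ t,\ \varphi(t)).
$$

This point lies in $\mathcal C$ and is a zero of the partial sum. For $1\le i\le k$,

$$
\bar y_3^{i+1}-y_3^*\ge\varphi(m_k)-\varphi(t)=(\log2)\,\varphi(m_k)\varphi(t)\ge(\log2)\,\varphi(t)^2 .
$$

Thus (5.3) gives $\Lambda_k\le(2t^2/\eta^2+1)\log^3(e+t)$. It follows that $m_k/\Lambda_k^\nu\to\infty$ for each $\nu\in[0,\frac12)$. Since $\Lambda_k$ is nondecreasing,

$$
\limsup_{k\to\infty}\ \bar y_2^{k+1}/\Lambda_k^\nu=\infty. \tag{5.5}
$$

Second, we choose the coefficients inductively. Let $\bar y^k$ be the trajectory for $f_{j-1}$, and put $\nu_j=\frac12-\frac1{2j}$ and $k_0=0$. By (5.4) and (5.5), there is $k_j>k_{j-1}$ with $\Lambda_{k_j}\ge1$ such that

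$$
D_j:=\bar y_2^{k_j+1}\ge4j\Lambda_{k_j}^{\nu_j},\qquad \delta_j:=\frac{D_j}{8(k_j+1)}\le\frac{\delta_{j-1}}2 .
$$

Choose $\eta_j\in(0,1/j]$ with $\eta_j(\bar y_1^{k_j+1}+D_j)\le D_j/8$. This defines $f$.

Finally, we compare the trajectory $y^k$ for $f$ with the trajectory $\bar y^k$ for $f_{j-1}$. The two gradients differ everywhere by at most $\sqrt2\sum_{i\ge j}\delta_i\le2\sqrt2\,\delta_j$. By nonexpansiveness in (5.2), the point $y=y^{k_j+1}$ satisfies

$$
\|y-\bar y^{k_j+1}\|\le2\sqrt2\,\delta_j(k_j+1)\le D_j/2 .
$$

Hence $D_j/2\le y_2\le3D_j/2$ and $\eta_jy_1\le D_j/8$. In particular, $\operatorname{dist}(u^{k_j},\Omega^*)\ge D_j/2\to\infty$.

Since $D_j\ge4$, we also have $f(y)\ge\delta_j(\frac38D_j-\frac12)\ge\delta_jD_j/4$. The point $y'=(y_1,0,\max\{y_3,1\})$ lies in $\mathcal C$ and satisfies $f(y')=0$ and $\|y-y'\|\le y_2+1\le2D_j$. Every element of $\partial p(y)+\nabla f(y)$ therefore has norm at least $f(y)/\|y-y'\|\ge\delta_j/8$. The multiplier of $u^{k_j}$ is zero, so

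$$
(k_j+1)\operatorname{Res}(u^{k_j})\ge\frac{D_j}{64}\ge\frac j{16}\Lambda_{k_j}^{\nu_j}.
$$

Since $\nu_j\to\frac12$, this completes the proof. ∎

For the weights of Algorithm 4.1, $\Lambda_k\sim\alpha\log k$. Thus, when $\rho=1$ and $\beta<1$, the exponent $\frac12$ of the logarithm in Theorem 4.3(a) cannot be lowered, even with a problem-dependent constant. On the same problem, the moving anchor converges with an $\mathcal O(1/k)$ residual by Theorem 4.3(b).

## 6 Conclusion

With the anchor fixed at the initial point, the $\mathcal O(1/K)$ guarantee of [18] requires anchoring all three blocks of the preconditioner. Under Assumption 2.1 and for $0<\rho<2-\beta$, omitting one or both primal blocks costs a factor of exact order $\sqrt{\log K}$, while omitting the multiplier block costs $\sqrt K$. The logarithmic loss comes from a drift of the unanchored variables, and a moving multiplier anchor removes it. We have not determined the rate of Algorithm 4.1 at the critical weight $\alpha=2$, or on the boundary $\rho=2-\beta$ with $\beta<1$. Restarts and varying penalties are outside the scope of the lower bounds.
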